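# Certification and the Bar: How Far Rational Review Can Move Research

Claude

*Autonomous unpublished manuscript*

**Abstract.** When presentation is cheap, a journal can either raise or lower substantive work relative to an AI validation platform. We ask how large the effect can be when reviewers are fully Bayesian. In the quadratic substance–presentation model of Bichler and Gopal (2026), with any smooth additive review noise, the answer is governed by the journal's bar, the least expected substance that it endorses. First, in every interior equilibrium, the profile of substance across authors lies on a sphere whose diameter joins platform substance to the bar. The sphere does not depend on the value of publication, the review noise or the weight on presentation. Second, with finitely many author types and tasks that compete for time, there is essentially no other restriction. Every positive profile on the sphere that straddles the bar, and whose mean differs from it, is an equilibrium for some noise and value of publication once presentation is cheap enough. Third, mean substance $X$ in an interior equilibrium satisfies $(X-X^P)(X-c)\le \nu c^2/4$, where $X^P$ is its platform level, $c$ is the bar and $\nu$ measures the dispersion of capability. The resulting ceiling is sharp, as is a refined floor for equilibria in which substance rises with capability, even with normal noise. An acceptance quota alone guarantees no positive fraction of platform substance.

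**Keywords:** peer review; certification; generative AI; noisy signalling; robust predictions

## 1 Introduction

Generative AI has made papers cheap to polish. If reviewers reward polish, a journal can draw authors away from substantive work. Bichler and Gopal (2026) show that this happens when the weight on presentation exceeds a cost threshold, and that reviewers who use the best linear predictor of substance can exceed it. Their analysis determines the direction of a journal's effect. Its size is proportional to an endorsement slope that is held fixed, and unrestricted Bayesian review is left open.

We ask which research outcomes rational review can produce at all. One might expect few restrictions. Bayesian endorsement rules can be non-linear, equilibria can be multiple, and a sufficiently valuable certificate seems able to induce any effort.

However, a rule changes effort only through the papers near its margin, and a rational reviewer places the margin where papers are on average just good enough. The rule therefore cannot move authors above the bar without also moving authors below it. With quadratic costs, this balance is an exact identity.

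**Model and results.** Authors of privately known capability choose substance and presentation. Reviewers observe both with noise and endorse a paper when its expected substance exceeds a bar. The bar is either a fixed standard or the cutoff implied by a quota.

1. *What every journal must satisfy* (Theorem 1). In an interior equilibrium, the squared distance of substance from its platform level and its squared distance from the bar add up to the squared distance between the two. This remains true if the journal commits to disregard presentation but otherwise decides optimally.
2. *Why little more can be said* (Theorem 2). Suppose there are finitely many types and the two tasks compete for time. Take a positive profile that satisfies the identity, straddles the bar and has a mean different from the bar. Once polish is cheap enough, it is an equilibrium for some review noise and some value of publication.
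3. *How much a journal can help or harm* (Theorem 3). Under a condition weaker than interiority, mean substance lies between its platform level and the bar, up to a term that vanishes with the dispersion of capability. For equilibria in which substance rises with capability, we find the best possible ceiling and floor at each bar and dispersion.

For example, let capability be uniform on $[0.5,2.5]$ and let the bar equal mean platform substance. No interior equilibrium then changes mean substance by more than 23%, however valuable publication is. A quota gives no comparable protection, because its bar follows the submissions (Proposition 1).

**Scope.** The results use quadratic costs, additive noise with a smooth density, and reviewers whose payoff is linear in substance. They concern substance, and do not bound presentation effort or welfare. The necessary conditions apply to any equilibrium of the stated kind; we do not claim that one exists at all parameter values. The attainability results choose the noise and the value of publication, and take polish to be cheap enough that it absorbs most effort on the platform.

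Section 2 sets out the model, and Sections 3–5 present the three theorems. Sections 6 and 7 discuss measurement and review design. Proofs are in Appendix A and two extensions in Appendix B.

**Related literature.** The production technology and the platform benchmark are those of Bichler and Gopal (2026), who build on Holmström and Milgrom (1991) and Ellison (2002). Hakobyan (2026) studies polishing under a quota when underlying quality is exogenous. Frankel and Kartik (2019, 2022) and Ball (2025) study inference from manipulable signals about an exogenous characteristic. Coate and Loury (1993) and Taylor and Yildirim (2011) analyse the feedback between productive effort and an acceptance standard.

Our game is one of noisy signalling (Matthews and Mirman, 1983; Carlsson and Dasgupta, 1997). That incentives are proportional to the likelihood of being marginal goes back to Lazear and Rosen (1981). The closest argument is in Si and Zhou (2026), who substitute senders' first-order conditions into the receiver's indifference condition. Their model has one signal, log-concave noise, linear costs and exogenous quality. Theorem 1 rests on the same substitution, carried out for arbitrary rules on two signals. Because the reviewer here values the effort itself, the substitution yields a closed restriction on substance. To our knowledge, this restriction, its converse and the sharp bounds are new.

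The aim of describing outcomes across information structures follows Bergemann and Morris (2013). Here the information concerns a chosen action and must take an additive form.

## 2 Model

### 2.1 Authors and the platform

Capability $\theta$ has a distribution on $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$ with mean $\bar\theta$. An author chooses substance and presentation, $z=(x,y)\in\mathbb R_+^2$. On the platform she earns

$$Ax+By-\frac{z^\top Kz}{2\theta},\qquad K=\begin{pmatrix}\chi&\rho\\ \rho&\kappa\end{pmatrix},$$

where $A,B,\chi,\kappa>0$, $\rho\ge0$ and $D:=\chi\kappa-\rho^2>0$. The cost of polish is $\kappa$, and $\rho$ measures competition between the tasks.

**Assumption 1 (Interior platform effort).** $a:=(\kappa A-\rho B)/D>0$ and $b:=(\chi B-\rho A)/D>0$.

Platform effort is then $z^P=(x^P,y^P)=\theta(a,b)$, and mean platform substance is $X^P:=a\bar\theta$.

### 2.2 Review and the bar

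Reviewers observe $(s,\tilde y)=z+\xi$. The noise $\xi=(\varepsilon,u)$ is independent of $(\theta,z)$, but its two components may be dependent.

**Assumption 2 (Smooth noise).** The noise has a continuously differentiable density $f$ with integrable gradient.

Both assumptions are maintained throughout. A *review rule* is a measurable function $\pi:\mathbb R^2\to[0,1]$. It endorses effort $z$ with probability $\Pi(z):=\mathbb E[\pi(z+\xi)]$. An endorsement adds a *stake* $V>0$ to the platform payoff. Up to a term that does not depend on effort, an author at the journal therefore maximises

$$V\Pi(z)-\frac{(z-z^P)^\top K(z-z^P)}{2\theta}.\tag{1}$$

An *equilibrium with bar* $c\ge0$ consists of a rule and a possibly mixed effort strategy such that:

- effort almost surely maximises (1); and
- given the distribution of effort, $\pi$ maximises $\mathbb E[(x-c)\pi(z+\xi)]$.

Thus reviewers endorse when the posterior mean of substance exceeds $c$ and reject when it is below $c$. Write $X:=\mathbb E[x]$ for mean substance across all submissions.

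This definition covers quotas. Suppose the journal maximises $\mathbb E[x\pi]$ subject to $\mathbb E[\pi]=q\in(0,1)$. By the Neyman–Pearson lemma, its equilibrium is an equilibrium with a bar equal to a $(1-q)$-quantile of the posterior mean. Conversely, an equilibrium with a bar that endorses a share $q$ is an equilibrium under quota $q$.

An equilibrium is *interior* if $x,y>0$ almost surely, and *monotone* if $\mathbb E[x\mid\theta]$ is non-decreasing. It is *regular* if, almost surely, $y>0$ or $x\ge c$.

Regularity is weaker than interiority and allows authors to abandon substance entirely. It holds automatically if $\partial\Pi/\partial y\ge0$ and $\rho c\le\theta_{\min}B$, because an optimum with $y=0$ then requires $\rho x\ge\theta B$.

## 3 Substance and the bar

For a random variable $w$, write $\|w\|^2:=\mathbb E[w^2/\theta]$. This norm weights authors by their cost of effort.

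**Theorem 1 (The balance identity).**

(a) *Bayesian review.* Every interior equilibrium with bar $c$ satisfies

$$\mathbb E\left[\frac{(x-x^P)(x-c)}{\theta}\right]=0,\tag{2}$$

or equivalently

$$\|x-x^P\|^2+\|x-c\|^2=\|x^P-c\|^2.\tag{3}$$

(b) *Corners.* Every regular equilibrium satisfies (2) and (3) with $\le$ in place of $=$.

(c) *Committed weights.* Parts (a) and (b) remain true if $\pi$ is optimal only within a class of rules closed under translation of the signal. This includes the class of rules that depend only on $s+t\tilde y$, for any fixed weight $t$.

Equation (3) says that $x$ lies on the sphere whose diameter joins $x^P$ to the constant profile $c$. Any journal that changes substance brings it strictly closer to the bar in this norm. The stake, the noise and the treatment of polish can affect where on the sphere the outcome lies, but they cannot enlarge the sphere.

For intuition, consider a threshold rule. An author's response per unit of capability, $(x-x^P)/\theta$, is proportional to the density with which her paper lands on the threshold. The factor of proportionality is common to all authors, and it is negative when the rule rewards polish too heavily. Papers on the threshold have expected substance $c$. Weighting $x-c$ by the responses must therefore give zero, whatever the sign or size of that factor. For general rules, the proof replaces a shift of the threshold by a translation of the whole rule.

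The identity also explains why the effect in the affine benchmark of Bichler and Gopal can grow in proportion to the stake. Substance there is proportional to capability, and such a profile satisfies (2) only if $x=x^P$ or $c=X$. Their fixed slope thus corresponds to a bar that moves with the average submission.

## 4 What cheap polish makes possible

Theorem 1 uses only first-order conditions. Authors can also make large deviations, and reviewers can do more than translate their rule. We now show that, when polish is cheap, these constraints add essentially nothing.

Fix $\chi,A,B$ and $\rho>0$ with $\chi B>\rho A$, and let $\kappa$ vary. Assumption 1 holds for $\kappa>\kappa_0:=\rho B/A$. As $\kappa\downarrow\kappa_0$, the matrix $K$ has a positive definite limit, while

$$\beta:=\frac ba=\frac{\chi B-\rho A}{\kappa A-\rho B}\longrightarrow\infty.$$

A statement holds *for cheap polish* if it holds for all $\kappa>\kappa_0$ sufficiently close to $\kappa_0$.

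To compare outcomes across $\kappa$, we use *platform units*: effort, signals and the bar are divided by $a$, and payoffs by $a^2$. This preserves the form of (1) and gives $z^P=\theta(1,\beta)$.

**Theorem 2 (The converse).** Let $\rho>0$, and let capability take the values $\theta_1<\dots<\theta_n$ with probabilities $p_i>0$. In platform units, fix a bar $c$ and a profile $x_1,\dots,x_n>0$ with

$$\min_i x_i<c<\max_i x_i,\qquad \sum_ip_ix_i\ne c.$$

The following are equivalent.

(a) The profile satisfies $\sum_i p_i(x_i-\theta_i)(x_i-c)/\theta_i=0$.

(b) For cheap polish, there are a smooth, everywhere positive noise density, a stake and an interior pure equilibrium with bar $c$ in which type $\theta_i$ chooses substance $x_i$.

In particular, rationality alone does not imply that a journal moves all authors in the same direction, or that more capable authors produce more substance.

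Cheap polish matters because it places the types far apart in presentation. The review noise can then give each type its own marginal incentive, subject only to (2). The density used in the proof is specially constructed, and we do not offer it as a description of actual reviewing. With two types and increasing substance, independent normal noise suffices. Let $\Phi$ and $\phi$ denote the standard normal distribution function and density.

**Lemma 1 (Normal implementation).** Let $\rho>0$ and let there be two types, $\theta_L<\theta_H$. In platform units, suppose that $0<x_L<c<x_H$, that (2) holds and that $x\ne x^P$. Then the numbers $\Delta_i:=x_i/\theta_i-1$ have the same strict sign. Set $\alpha:=\log(\Delta_H/\Delta_L)$ and fix any $d>0$.

For cheap polish, there are independent centred normal noises and a stake under which the profile arises in an interior pure equilibrium with bar $c$. The Bayesian rule is a threshold on $s+t\tilde y$ with $t>0$. It endorses the high and low types with probabilities $\Phi(d/2-\alpha/d)$ and $\Phi(-d/2-\alpha/d)$.

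The journals in the lemma lower substance exactly when $t>\kappa/\rho$, the threshold for substantive effort in Bichler and Gopal's Theorem 1. Their mechanism therefore survives unrestricted Bayesian inference.

## 5 How much a journal can help or harm

### 5.1 A given bar

Measure the dispersion of capability by

$$\nu:=\mathbb E[\theta]\,\mathbb E[1/\theta]-1,$$

which is positive unless capability is constant. Let $X^H:=X^P/(1+\nu)$, the harmonic mean of platform substance, and define

$$X_\pm(c):=\frac{X^P+c\pm\sqrt{(X^P-c)^2+\nu c^2}}{2},\qquad \underline X(c):=X_-\bigl(\min\{c,2X^H\}\bigr).$$

**Theorem 3 (Sharp bounds on mean substance).** Let $\nu>0$ and $c>0$.

(a) *Range.* Every regular equilibrium with bar $c$ satisfies

$$(X-X^P)(X-c)\le\frac{\nu c^2}{4},\tag{4}$$

that is, $X_-(c)\le X\le X_+(c)$.

(b) *Floor.* If the equilibrium is also monotone, then $X\ge\underline X(c)$. The floor is positive and non-decreasing in $c$, and it equals $X^H$ for $c\ge2X^H$.

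(c) *Sharpness.* Let $\rho>0$, and fix any positive values of $\nu$ and $c/X^P$. There is a two-point capability distribution with dispersion $\nu$ such that, for cheap polish and some stake and independent normal noises, an interior monotone equilibrium has $X=X_+(c)$. The same holds for $X=\underline X(c)$: exactly if $c<2X^H$, and within any prescribed relative error if $c\ge2X^H$.

Parts (a) and (b) also hold for the restricted rules of Theorem 1(c).

When authors are similar, (4) confines mean substance to a neighbourhood of the interval between $X^P$ and $c$. A demanding journal can then do little harm, and an undemanding one little good:

$$X^P-X\le\frac{\nu c^2}{4(c-X^P)}\quad\text{if }c>X^P,\qquad X-X^P\le\frac{\nu c^2}{4(X^P-c)}\quad\text{if }c<X^P.$$

The cost of polish enters these bounds only through $X^P$. Cheap polish can still lower substance on the platform itself. What is bounded is the additional effect of the journal.

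**Numerical illustration.** Let the capability of submitters be uniform on $[0.5,2.5]$, so that $\nu\approx0.207$. Regular monotone equilibria obey the following bounds, rounded to three decimals.

| Bar $c/X^P$ | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|
| Floor on $X/X^P$ | 0.475 | 0.772 | 0.827 | 0.828 |
| Ceiling on $X/X^P$ | 1.025 | 1.228 | 1.673 | 2.176 |

### 5.2 A quota

A low acceptance rate need not mean a high bar. Under a quota, the bar can fall together with the substance of the submissions.

**Proposition 1 (Quotas and minimum standards).**

(a) Let $\rho>0$. Fix a non-degenerate two-point capability distribution, a quota $q\in(0,1)$, a ratio $r>0$ with $r\ne1$, and a positive tolerance. For cheap polish, there are independent normal noises, a stake and an interior monotone equilibrium under quota $q$ in which $x/x^P$ is within that tolerance of $r$ for both types.

(b) Let $\nu>0$, and suppose the journal maximises $\mathbb E[(x-c_0)\pi]$ subject to $\mathbb E[\pi]\le q$, where $c_0>0$. Then every regular monotone equilibrium has $X\ge\underline X(c_0)$.

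By part (a), a Bayesian journal that accepts one paper in a hundred can remove almost all the substance that its authors would have produced on the platform. Part (b) shows that a minimum standard restores a floor.

**Remark (A journal that halves substance).** The cost of polish need not be extremely close to $\kappa_0$. Take $\chi=1$, $\rho=0.1$, $A=1.5$ and $B=1$, as in Bichler and Gopal's Figure 1, and let $\kappa=0.1=1.5\kappa_0$. Let $\theta\in\{1,2\}$ be equally likely. In platform units, $z^P=\theta(1,17)$.

Set $\sigma_\varepsilon^2=26.75$, $\sigma_u^2=708.875$ and $V=24.075/\phi(1/2)$. The formulas in the proof of Lemma 1, with $d=1$, give effort $\theta(0.5,26.5)$, bar $0.75$, and endorsement when $s+2\tilde y\ge80.25$. Each author's problem is strictly concave, because

$$\theta_HV\sup|\phi'|\;\frac{(1,2)K^{-1}(1,2)^\top}{53.5^2}<0.48<1.$$

The journal endorses half of the papers and halves every author's substance. Reading is very noisy in this example relative to the difference in substance between the types.

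## 6 Empirical implications

Applying the threshold condition of Bichler and Gopal requires the causal response of reviewers to polish and the cost parameters. Under Bayesian review, the effect on substance can be recovered without either.

**Corollary 1 (The platform counterfactual).** In an interior equilibrium with $X\ne c$,

$$X^P=\bar\theta\,\frac{\mathbb E[x(x-c)/\theta]}{X-c},\qquad \mathbb E[x/\theta]-a=\frac{\operatorname{Cov}(x,x/\theta)}{c-X}.$$

Suppose the bar exceeds the substance of the average submission. The journal then raises mean substance per unit of capability exactly when that quantity covaries positively with substance.

The first formula uses only the bar and the joint distribution of substance and capability among submissions, with capability measured up to scale. These remain demanding requirements. Substance must be measured cardinally for rejected as well as accepted papers, and the formula is sensitive to error when $X$ is near $c$.

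## 7 Implications for review design

**Pair a quota with a minimum standard.** An acceptance rate gives no guarantee about substance. In regular monotone equilibria, the floor in Proposition 1(b) holds without any instruction about how to weigh presentation. It requires a willingness to leave slots unfilled.

**Choose the review form together with the bar.** A contribution-first form can change the direction of incentives. However, if reviewers still decide optimally against the same bar, Theorem 1(c) applies. Across regular equilibria, such a reform changes mean substance by at most $\sqrt{(X^P-c)^2+\nu c^2}$, whatever the stake.

**Monitor the marginal paper.** Bichler and Gopal show that the average quality of a journal's authors can rise while total output falls. For a given pool of submitters, the bar supplies a guarantee. In a regular monotone equilibrium with $c\ge X^P$, mean substance is at least $\underline X(X^P)$, so a larger loss requires a bar below mean platform substance.

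## Appendix A: Proofs

**Proof of Theorem 1.** We have $\Pi(z)=\int\pi(h)f(h-z)\,dh$. Since $\pi$ is bounded and $\nabla f$ is integrable, $\Pi$ is continuously differentiable with bounded gradient. Comparing an optimum of (1) with $z^P$ gives $(z-z^P)^\top K(z-z^P)\le2\theta V$, so equilibrium effort is bounded.

For $v\in\mathbb R^2$, the translated rule $\pi(\cdot+v)$ endorses effort $z$ with probability $\Pi(z+v)$. Hence $v\mapsto\mathbb E[(x-c)\Pi(z+v)]$ is maximised at zero. Differentiating under the expectation gives

$$\mathbb E[(x-c)\nabla\Pi(z)]=0.\tag{5}$$

This is the only use of the reviewers' optimality, so the argument also covers part (c).

Let $\mu:=K(z-z^P)/\theta-V\nabla\Pi(z)$. The authors' first-order conditions are $\mu\ge0$ and $\mu_xx=\mu_yy=0$. Moreover, $(x-x^P)/\theta$ is the first coordinate of $K^{-1}(V\nabla\Pi+\mu)$. Multiply by $x-c$, take expectations and use (5):

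$$\mathbb E\left[\frac{(x-x^P)(x-c)}{\theta}\right]=\frac{-\kappa c\,\mathbb E[\mu_x]-\rho\,\mathbb E[(x-c)\mu_y]}{D}.$$

In an interior equilibrium $\mu=0$, which proves (2). In a regular equilibrium $\mu_y>0$ implies $x\ge c$, so the right-hand side is non-positive. Expanding $\|(x-c)-(x-x^P)\|^2$ gives (3) and its inequality version. ∎

**Proof of Theorem 2.** Theorem 1 shows that (b) implies (a). Assume (a), and define

$$\omega_i:=p_i(x_i-c),\qquad z_i:=(x_i,\beta\theta_i),\qquad g_i:=\frac{K(z_i-z_i^P)}{\theta_i}=\Bigl(\frac{x_i}{\theta_i}-1\Bigr)(\chi,\rho).$$

By (a), $\sum_i\omega_ig_i=0$. We construct a density and an optimal rule such that $V\nabla\Pi(z_i)=g_i$ and (1) is strictly concave.

*Step 1: constants.* Let $I:=\{i:\omega_i>0\}$, and set

$$\Omega_+:=\sum_{i\in I}\omega_i,\qquad \Omega:=\sum_i\omega_i\ne0,\qquad w:=\min\{|\omega_i|:\omega_i\ne0\},\qquad \bar g:=\max_i|g_i|.$$

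For $m>0$, put $T:=m(\Omega_+-w/2)$ and $C:=T/|\Omega|$. Choose $m$ so large that

$$\bar g\sum_i|\omega_i|<\frac{mw}2,\qquad C>\begin{cases}\bar g&\text{if }\Omega<0,\\ m+\bar g&\text{if }\Omega>0.\end{cases}\tag{6}$$

This is possible when $\Omega>0$ because some $\omega_i$ is negative, so that $\Omega\le\Omega_+-w$ and $C/m>1$.

Let $\psi(h):=\exp\bigl(-|h|^2/(1-|h|^2)\bigr)$ for $|h|<1$ and $\psi(h):=0$ otherwise. Set $\psi_*:=1-w/(2\Omega_+)\in[1/2,1)$. Define the smooth functions

$$F_j(h):=\bigl(m\mathbf 1\{j\in I\}+g_j\cdot h\bigr)\psi(h),$$

and let $M$ bound the norms of their Hessians. Let $\lambda_0>0$ be the least eigenvalue of $K$ at $\kappa_0$. It bounds the eigenvalues of $K$ from below for all $\kappa>\kappa_0$. Choose $R$ with

$$\frac{M}{R\psi_*}<\frac{\lambda_0}{2\theta_n}.\tag{7}$$

None of these constants depends on $\kappa$. Now take $\kappa$ close enough to $\kappa_0$ that $\beta(\theta_{i+1}-\theta_i)>2R$ for all $i$. The open discs $U_j$ of radius $R$ around the points $z_j$ then have disjoint closures. Define

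$$F(z):=R\sum_jF_j\Bigl(\frac{z-z_j}{R}\Bigr),\qquad S:=\{h:\psi(h/R)>\psi_*\}.$$

The set $S$ is a disc centred at zero with radius less than $R$. We have $-\bar gR\le F\le(m+\bar g)R$, and the Hessian of $F$ has norm at most $M/R$.

*Step 2: a level set.* Let $\Gamma(h):=\sum_i\omega_iF(z_i-h)$. We claim that

$$\Gamma(h)>TR\iff h\in S.\tag{8}$$

If $|h|<R$, then $z_i-h\in U_i$ for every $i$. Since $\sum_i\omega_ig_i=0$, we obtain $\Gamma(h)=mR\,\Omega_+\psi(h/R)$. As $T=m\Omega_+\psi_*$, this proves (8) for such $h$.

Now let $|h|\ge R$, so that $z_i-h\notin U_i$ for every $i$. Suppose that each point $z_i-h$ with $i\in I$ lay in $\bigcup_{j\in I}U_j$. For the largest $i\in I$, it would lie in a disc with a lower index, which forces the second coordinate of $h$ to be positive. For the smallest $i\in I$, that coordinate would have to be negative. This is a contradiction, so at least one of these points lies outside the union. By (6),

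$$\Gamma(h)\le mR(\Omega_+-w)+\bar gR\sum_i|\omega_i|<TR.$$

This completes the proof of (8).

*Step 3: the noise and the reviewers.* Let $k$ be a smooth positive function that equals one on the unit disc and $e^{-|\xi|}$ for $|\xi|\ge2$. Both $\nabla\log k$ and the Hessian of $k$ are bounded. Put $\iota:=-\operatorname{sign}\Omega$ and $R_1:=R+\max_i|z_i|$. For $\ell\ge3R_1$, define

$$f(\xi):=\frac{CR\,k(\xi/\ell)+\iota F(-\xi)}{Z},$$

where $Z$ normalises the integral to one. Wherever $F(-\xi)\neq0$ we have $k(\xi/\ell)=1$, so $f>0$ by (6). The density is smooth and satisfies Assumption 2.

At signal $h$, the posterior mean of $x-c$ has the sign of

$$Z\sum_i\omega_if(h-z_i)=CR\sum_i\omega_i\,k\Bigl(\frac{h-z_i}{\ell}\Bigr)+\iota\Gamma(h).\tag{9}$$

If $|h|\le2R_1$, all the values of $k$ equal one, and (9) equals $\iota(\Gamma(h)-TR)$.

If $|h|>2R_1$, then $\Gamma(h)=0$. Because $\nabla\log k$ is bounded, $k((h-z_i)/\ell)/k(h/\ell)\to1$ uniformly in $h$ as $\ell\to\infty$. For large $\ell$, (9) therefore has the sign of $\Omega$ throughout this region.

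By (8), it is optimal to endorse exactly on $S$ if $\Omega<0$, and exactly outside $S$ if $\Omega>0$.

*Step 4: the authors.* Use this rule and set $V:=Z/(\psi_*|S|)$, where $|S|$ is the area of $S$. In both cases,

$$V\Pi(z)=\text{constant}+\frac1{\psi_*|S|}\int_S\Bigl[F(z-h)+\iota CR\,k\Bigl(\frac{h-z}{\ell}\Bigr)\Bigr]dh.$$

The term involving $k$ is constant for $z$ near $z_i$. On the boundary of $S$ we have $\psi(h/R)=\psi_*$. By symmetry of $S$ and the divergence theorem, with outward normal $\mathbf n$,

$$\int_S\nabla F(z_i-h)\,dh=\psi_*\oint_{\partial S}\bigl(mR\,\mathbf 1\{i\in I\}+g_i\cdot h\bigr)\mathbf n=\psi_*|S|\,g_i.$$

Thus $V\nabla\Pi(z_i)=g_i$, so $z_i$ is a stationary point of (1) for type $\theta_i$.

The Hessian of $V\Pi$ has norm at most $M/(R\psi_*)+O(\ell^{-2})$, uniformly in $z$. By (7), this is below $\lambda_0/\theta_n$ for large $\ell$. Hence (1) is strictly concave on $\mathbb R^2$ for every type, and the positive vector $z_i$ is its unique maximiser. ∎

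**Proof of Lemma 1.** With $\omega_i:=p_i(x_i-c)$, identity (2) reads $\omega_L\Delta_L+\omega_H\Delta_H=0$, where $\omega_L<0<\omega_H$. The $\Delta_i$ are not both zero. They therefore have the same strict sign, and $|\omega_L|/\omega_H=e^\alpha$.

*Effort.* Set $t:=\kappa/(2\rho)$ if that sign is positive and $t:=2\kappa/\rho$ if it is negative. Define

$$g_i:=\frac{D\Delta_i}{\kappa-\rho t}>0,\qquad y_i:=\theta_i\Bigl(\beta+\frac{g_i(\chi t-\rho)}D\Bigr),\qquad m_i:=x_i+ty_i.$$

Then $z_i:=(x_i,y_i)$ satisfies $K(z_i-z_i^P)/\theta_i=g_i(1,t)$. As $\kappa\downarrow\kappa_0$, the numbers $t$, $D$ and $g_i$ have finite positive limits, while $\beta\to\infty$. For cheap polish we thus have $0<y_L<y_H$, and $m_H-m_L\to\infty$.

*Reviewers.* Put $\tau:=(m_H-m_L)/d^2$ and choose the variances

$$\sigma_\varepsilon^2:=\tau(x_H-x_L),\qquad \sigma_u^2:=\tau(y_H-y_L)/t.$$

Then $\varepsilon+tu$ has standard deviation $\sigma:=(m_H-m_L)/d$. With $\bar m:=(m_L+m_H)/2$, the log-likelihood ratio of $z_H$ to $z_L$ at signal $(s,\tilde y)$ is $(s+t\tilde y-\bar m)/\tau$. It is optimal to endorse when this is at least $\alpha$. Hence

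$$\Pi(z)=\Phi\Bigl(\frac{x+ty-\bar m-\tau\alpha}{\sigma}\Bigr).$$

At $z_H$ and $z_L$, the argument of $\Phi$ equals $n_H:=d/2-\alpha/d$ and $n_L:=-d/2-\alpha/d$, respectively.

*Authors.* We have $\phi(n_H)/\phi(n_L)=e^\alpha=g_H/g_L$. The single stake $V:=\sigma g_L/\phi(n_L)$ therefore gives $V\nabla\Pi(z_i)=g_i(1,t)$ for both types, which are their first-order conditions.

The Hessian of $V\Pi$ has norm at most $V(1+t^2)\sup|\phi'|/\sigma^2$. This is of order $1/\sigma$ and tends to zero as $\kappa\downarrow\kappa_0$. For cheap polish, (1) is strictly concave, so both choices are global optima. ∎

**Proof of Theorem 3.** (a) Since $x^P=a\theta$, Theorem 1(b) gives

$$\mathbb E\left[\frac{x^2-cx}{\theta}\right]\le a(X-c).\tag{10}$$

By the Cauchy–Schwarz inequality and (10),

$$\Bigl(X-\frac c2\Bigr)^2\le\bar\theta\,\mathbb E\left[\frac{(x-c/2)^2}{\theta}\right]\le X^P(X-c)+\frac{(1+\nu)c^2}4.\tag{11}$$

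Rearranging gives $\Psi(X)\le0$, where $\Psi(X):=(X-X^P)(X-c)-\nu c^2/4$. The roots of $\Psi$ are $X_\pm(c)$.

(b) Direct substitution gives

$$\Psi\Bigl(\frac c2\Bigr)=\frac{(1+\nu)c}{2}\Bigl(X^H-\frac c2\Bigr),\qquad \Psi\Bigl(X^P-\frac{\nu c}2\Bigr)=-\nu\,\Psi\Bigl(\frac c2\Bigr).$$

The point $c/2$ lies to the left of the vertex of $\Psi$. Hence $X_-(2X^H)=X^H$, and for $c<2X^H$,

$$\frac c2<X_-(c)<X^P-\frac{\nu c}2.\tag{12}$$

On this range, at $X=X_-(c)$, we have $\partial\Psi/\partial c=X^P-X-\nu c/2>0$ and $\partial\Psi/\partial X<0$. Thus $X_-$ is increasing there, which proves the stated properties of $\underline X$.

For $c\le2X^H$ the bound follows from (a). Let $c>2X^H$. If $X>c/2$, then $X>X^H$. Otherwise, concavity gives $cx-x^2\le X(c-X)+(c-2X)(x-X)$, and (10) yields

$$a(c-X)\le X(c-X)\,\mathbb E[1/\theta]+(c-2X)\operatorname{Cov}(x,1/\theta).$$

The covariance is non-positive in a monotone equilibrium, and $c-2X\ge0$. Dividing by $c-X>0$ gives $X\ge a/\mathbb E[1/\theta]=X^H$. Parts (a) and (b) use optimality only through (10), so they also cover restricted rules.

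(c) Use platform units and take $\bar\theta=1$, so that $X^P=1$. A distribution with mean one on two points $\theta_L<1<\theta_H$ has

$$\nu=\Bigl(\frac1{\theta_L}-1\Bigr)\Bigl(1-\frac1{\theta_H}\Bigr).$$

At fixed $\nu$, as $\theta_H$ rises from $1$ to $\infty$, $\theta_L$ rises from $0$ to $X^H$.

Let $\hat X$ be $X_+(c)$, or $X_-(c)$ with $c<2X^H$. Then $\hat X>c/2$, by (12) in the second case. Consider the profile

$$x(\theta):=\frac c2+\Bigl(\hat X-\frac c2\Bigr)\theta.$$

It is positive and increasing, has mean $\hat X$, and differs from $x^P$. It makes the first inequality in (11) an equality. Since $\Psi(\hat X)=0$, the two ends of (11) are also equal, so the profile satisfies (2).

The profile crosses $c$ at $\theta_0:=c/(2\hat X-c)$. Choose $\theta_L$ small if $\theta_0\le1$, and $\theta_H$ large if $\theta_0>1$. Then $\theta_L<\theta_0<\theta_H$, and Lemma 1 implements the profile.

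Finally, let $c\ge2X^H$ and send $\theta_H\to\infty$ at fixed $\nu$. Then $\theta_L\to X^H$ and $p_H\to0$. Set $x_H:=2c$, and let $x_L$ be the smaller root of

$$(x_L-\theta_L)(x_L-c)=\frac{p_H\theta_L}{p_L}\,c\Bigl(1-\frac{2c}{\theta_H}\Bigr).$$

This equation is (2). Its right-hand side tends to zero, so $x_L\to X^H<c$ and $X\to X^H$. For large $\theta_H$, Lemma 1 applies. ∎

**Proof of Proposition 1.** (a) For $d>0$, let $\zeta(d)$ solve

$$p_H\Phi(d/2-\zeta)+p_L\Phi(-d/2-\zeta)=q.$$

Then $|\zeta(d)-\Phi^{-1}(1-q)|\le d/2$, so $d\,\zeta(d)\to0$ as $d\downarrow0$. In platform units, set

$$\Delta_L:=r-1,\qquad \Delta_H:=e^{d\zeta(d)}(r-1),\qquad x_i:=\theta_i(1+\Delta_i).$$

For small $d$, we have $0<x_L<x_H$, and both ratios $x_i/\theta_i$ are within the tolerance of $r$. The bar $c:=\mathbb E[\Delta x]/\mathbb E[\Delta]$ lies strictly between $x_L$ and $x_H$ and satisfies (2). Lemma 1, with this $d$, gives an equilibrium that endorses exactly a share $q$.

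(b) Let $c'$ be a $(1-q)$-quantile of the posterior mean of substance. By the Neyman–Pearson lemma, an optimal rule also maximises $\mathbb E[(x-c)\pi]$ without constraint for $c=\max\{c_0,c'\}$. Theorem 3(b) gives $X\ge\underline X(c)\ge\underline X(c_0)$. ∎

**Proof of Corollary 1.** Identity (2) reads $\mathbb E[(x-c)(x/\theta-a)]=0$. Solving for $a$ gives the first formula. Writing the expectation as $\operatorname{Cov}(x,x/\theta)+(X-c)(\mathbb E[x/\theta]-a)$ gives the second. ∎

## Appendix B: Extensions

### B.1 Unrecognised junk

Suppose that a share $1-\gamma$ of the assessed papers, with $\gamma\in(0,1]$, have no substance but generate the signal distribution of a random genuine paper. This is the leakage process in Section 5.1 of Bichler and Gopal (2026). With expectations taken over genuine submitters, the reviewers' objective becomes

$$\gamma\,\mathbb E[x\pi]-c\,\mathbb E[\pi]=\gamma\,\mathbb E[(x-c/\gamma)\pi].$$

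Theorem 1 and Theorem 3(a)–(b) therefore hold with bar $c/\gamma$. Junk also lowers the stake to $\gamma V$, but the stake does not enter these results. At a given pool of genuine authors, junk changes the bounds exactly as a higher bar does.

### B.2 Several grades of endorsement

Suppose an author receives $\sum_jV_j\Pi_j(z)$ from finitely many grades, and the rule for grade $j$ is optimal at bar $c_j$. In an interior equilibrium,

$$\frac{x-x^P}{\theta}=\sum_j\Delta_j,\qquad \Delta_j:=\frac{V_j}{D}\Bigl(\kappa\frac{\partial\Pi_j}{\partial x}-\rho\frac{\partial\Pi_j}{\partial y}\Bigr).$$

Equation (5) gives $\mathbb E[(x-c_j)\Delta_j]=0$ for each $j$. If the means $\mathbb E[\Delta_j]$ share a strict sign, summing shows that (2) holds with

$$c=\frac{\sum_jc_j\,\mathbb E[\Delta_j]}{\sum_j\mathbb E[\Delta_j]}.$$

A hierarchy of grades that all move substance in the same direction on average thus obeys the bounds for a single bar between its lowest and its highest.
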